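# Second-Order Efficient Online Learning: Statistical Curvature and the Exact Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online natural gradient descent matches maximum likelihood to first order while storing only its current iterate. We determine how much memory is needed to match it to second order. Performance is measured by the deficiency, which is the number of observations wasted relative to maximum likelihood. In a regular $d$-dimensional model with statistical curvature $\gamma^2$, natural gradient descent wastes about $(\gamma^2/d)\log n$ of its first $n$ observations, even after its drift is corrected. We construct a learner that transports a running sum of $q\le d(d+1)/2$ curvature statistics along its trajectory, and wastes an arbitrarily small constant. It uses slightly more than $\tfrac12(3d+q)\log_2 n$ bits. For models with continuously distributed scores, we prove that this coefficient is exact: every online learner with a smaller one wastes $\Omega(\log n)$ observations. We also find the exact exponent of the polynomial loss that sets in below $\tfrac32 d\log_2 n$ bits.

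## 1 Introduction

This paper asks how much is lost by learning a parametric model online. Observations $x_1,x_2,\dots$ are drawn independently from a density $p_\theta$ with $\theta\in\mathbb R^d$. A batch learner keeps all of them and computes the maximum likelihood estimator (MLE). An online learner sees each observation once, keeps a small state, and must have an estimate ready at every step.

To first order, nothing is lost. Natural gradient descent with step size $1/n$ attains the Cramér–Rao bound (Fabian, 1978; Amari, 1998; see also Martens, 2020), and so does iterate averaging (Polyak and Juditsky, 1992). Later work on general stochastic optimisation has reduced the remainder in the risk, to $O(n^{-5/4})$ for averaging (Gadat and Panloup, 2023) and $O(n^{-3/2})$ for ROOT-SGD (Li et al., 2022). One observation is worth about $n^{-2}$ in risk, so these guarantees still allow $\sqrt n$ observations to be wasted.

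For batch estimators, the scale $n^{-2}$ is the subject of second-order efficiency (Fisher, 1925; Rao, 1961; Hodges and Lehmann, 1970). Efron (1975) showed that replacing a sample by its MLE destroys an amount of information equal to the statistical curvature. That information can be recovered from the observed Hessian, an idea of Fisher's that Amari (1985) developed geometrically. The closest result to ours is due to Liu and Ihler (2014), who showed that curvature governs the loss from combining the MLEs of a fixed number of subsamples. An online learner, however, compresses its data at every step. To our knowledge, it has remained open whether such a learner can be second-order efficient, and how much memory this requires.

Existing memory bounds for estimation concern coarser scales. They include results for the bias of a coin (Leighton and Rivest, 1986), sparse regression (Steinhardt and Duchi, 2015), and nearly noiseless regression (Sharan et al., 2019). Braverman et al. (2020) proved that approximating a random sum in one pass takes logarithmic memory. One step of our lower bound adapts their idea of counting information at every time scale.

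We answer both questions, with the exact leading constant in the memory. Let $q$ be the dimension of the curvature space defined in Section 2.1. For learners with $c\log_2n+O(1)$ bits at time $n$, we obtain the following.

| Memory coefficient | Fewest observations wasted | Attained by |
|---|---|---|
| $d<c<\tfrac32d$ | $n^{3-2c/d+o(1)}$ | natural gradient |
| $\tfrac32d<c<\tfrac12(3d+q)$ | $\Theta(\log n)$ | natural gradient |
| $c>\tfrac12(3d+q)$ | at most any prescribed $\varepsilon>0$ | Algorithm 1 |

The lower bounds allow arbitrary randomised, time-dependent updates and unlimited computation.

Section 2 fixes notation, and Section 3 describes the learner. Section 4 states the results, which Sections 5 and 6 apply to examples. Section 7 lists remaining questions. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Geometric preliminaries

We reserve $\theta$ for the true parameter and write $t$ for a general point of the parameter set $\Theta$. Let $\ell(t,x)=\log p_t(x)$, and put

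$$s=\nabla\ell,\qquad h=\nabla^2\ell,\qquad I(t)=E_t[ss^\top]=-E_th,\qquad V(t,x)=I(t)^{-1}s(t,x).$$

The Euclidean and Frobenius norms are written $|\cdot|$. The squared Fisher norm $|\cdot|_t^2$ is $u^\top Iu$ for a displacement $u$, $g^\top I^{-1}g$ for a gradient $g$, and $\operatorname{tr}(SI^{-1}SI^{-1})$ for a symmetric matrix $S$.

Regressing the Hessian on a constant and the score leaves the residual

$$\kappa(t,x)=h(t,x)+I(t)-B(t)[V(t,x)],\qquad B(t)[u]=E_t[h\,(s^\top u)]. \tag{2.1}$$

Thus $E_t\kappa=0$ and $E_t[\kappa\otimes s]=0$. The *curvature space* $\mathcal N(t)$ is the smallest linear space of symmetric matrices that contains $\kappa(t,x)$ for almost every $x$. Its dimension is $q$, and $\Pi(t)$ is the Frobenius-orthogonal projection onto it.

Let $\mu_1(t),\dots,\mu_q(t)$ be the non-zero eigenvalues of the covariance of $\kappa$ in the norm $|\cdot|_t$. The *statistical curvature* is

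$$\gamma^2(t)=E_t|\kappa|_t^2=\textstyle\sum_i\mu_i(t).$$

It vanishes for full exponential families. We also need the Christoffel symbols of the mixture connection,

$$\Gamma_t(u,u)=I(t)^{-1}E_t\big[\{u^\top hu+(s^\top u)^2\}\,s\big].$$

### 2.2 Online learners and deficiency

An *online learner* consists of measurable maps

$$W_n=F_n(W_{n-1},x_n,\omega),\qquad T_n=g_n(W_n,\omega)\in\Theta,$$

where $W_0$ is fixed and $\omega$ is an independent random seed. It has *memory exponent* $c$ if $W_n$ ranges over a set of $O(n^c)$ states. Neither the seed nor the computation within a step is charged.

We average the risk against a smooth density $\pi$, which removes the effect of superefficiency at individual points. Write $\mathbb E$ for expectation over $\theta\sim\pi$, the data and the seed, and set $r(T)=\mathbb E\,\mathrm{KL}(p_\theta\Vert p_T)$.

Let $L_n=\sum_{i\le n}\ell(\cdot,x_i)$ and $Z_n=\nabla L_n(\theta)$, and let $\hat\theta_n$ maximise $L_n$ over $\Theta$. The *deficiency* is

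$$\mathrm{def}_n=\frac{2n^2}{d}\,\{r(T_n)-r(\hat\theta_n)\}.$$

Since $r(\hat\theta_n)\sim d/(2n)$, this expresses the excess risk in units of one observation.

### 2.3 Natural gradient descent

With $V$ and $\Gamma$ evaluated at $T_{n-1}$ and $x_n$, the natural gradient step is

$$T_n=T_{n-1}+\frac1nV-\frac1{2n^2}\Gamma(V,V). \tag{2.2}$$

This follows a mixture geodesic to second order. The *additive* version studied by Amari (1998) omits the last term.

## 3 Curvature-Corrected Natural Gradient

### 3.1 Natural Gradient Step

Tracking the MLE requires a step preconditioned by the observed information $-\nabla^2L_n$. The update (2.2) uses $nI$, which differs from it by order $\sqrt n$. We keep an estimate $K_n$ of this difference. Expanding $(nI-K_{n-1})^{-1}$ to first order gives the step

$$v_n=\frac1nV+\frac1{n^2}\Big\{I^{-1}K_{n-1}V-\frac12\Gamma(V,V)\Big\}. \tag{3.1}$$

### 3.2 Transporting the Curvature Statistic

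The statistic $K_n$ accumulates the residuals (2.1). Each lies in a space of dimension $q$, but that space moves with the iterate. We therefore carry the sum into the new space after every step:

$$K_n=\Pi(T_n)\{K_{n-1}+\kappa(T_{n-1},x_n)\}. \tag{3.2}$$

Draca et al. (2026) use this technique of alternately updating and transporting a running sum to estimate the Fisher operator on a manifold. Here it means that only $q$ coordinates are stored.

### 3.3 Limited memory representation

Fix a compact convex set $\Theta_1\subset\operatorname{int}\Theta$ whose interior contains $\operatorname{supp}\pi$, and put $\delta_0=\operatorname{dist}(\Theta_1,\partial\Theta)/\sqrt d$. *Rounding at mesh $\delta$* moves each coordinate at random, without bias, to an adjacent multiple of $\delta$.

The learner begins with a warm-up of fixed length $m$. Let $M$ be the envelope in Assumption 4.1 below. By the Arzelà–Ascoli theorem, there is a finitely valued map $x\mapsto\tilde x$ such that, whenever $M(x)\le m$, replacing $x$ by $\tilde x$ changes $s$ and $h$ by at most $m^{-3}$ uniformly on $\Theta$.

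> **Algorithm 1.** *Parameters:* $a\in(0,1/8]$, $m\ge1$, and $\beta=3/2+a$.
>
> Store $\tilde x_1,\dots,\tilde x_m$. Let $T_m$ maximise $\tilde L=\sum_i\ell(\cdot,\tilde x_i)$ over $\Theta_1$. Let $K_m$ be $\Pi(T_m)\{\nabla^2\tilde L(T_m)+mI(T_m)\}$, clipped to norm at most $m^{1/2+a}$. Discard the stored points.
>
> For $n=m+1,m+2,\dots$:
> 1. Project $T_{n-1}+v_n$ onto $\Theta_1$ and round at mesh $\delta_0n^{-\beta}$, giving $T_n$.
> 2. Evaluate (3.2) and clip the result to norm at most $n^{1/2+a}$.
> 3. Round its coordinates in an orthonormal basis of $\mathcal N(T_n)$ at mesh $n^{-a}$, giving $K_n$.

Counting grid points shows that Algorithm 1 has memory exponent $\tfrac12(3d+q)+(d+2q)a$.

By *rounded natural gradient* we mean step 1 alone, with $K\equiv0$, any $\beta>1$, and a fixed start $T_0\in\Theta_1$. Its memory exponent is $d\beta$. The value $\beta=\infty$ denotes no rounding.

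## 4 Deficiency Analysis

**Assumption 4.1.** The set $\Theta$ is compact and convex, and $\pi$ is a $C^2$ density supported in its interior. On a neighbourhood of $\Theta$, the densities are positive, $I$ is positive definite, and $\ell$ is $C^4$ in $t$. The derivatives of $\ell$ of orders one to four are bounded by $M(x)\ge1$, where $\int M^p\sup_tp_t<\infty$ for every $p$.

**Assumption 4.2.** For some $c_0>0$ and all $t,\theta\in\Theta$, we have $(t-\theta)^\top E_\theta V(t,x)\le-c_0|t-\theta|^2$.

Since $E_\theta V(t,x)=\theta-t+O(|t-\theta|^2)$, this holds in every regular model once $\Theta$ is small enough. It implies identifiability, which is its only role in the lower bounds.

**Assumption 4.3.** The dimension $q$ of $\mathcal N(t)$ is constant near $\Theta$.

Rank is lower semicontinuous, so this holds locally around each point of an open dense set.

**Assumption 4.4.** For each $\theta$, some finite sum of scores $Z_k$ has a Lebesgue density under $p_\theta$.

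Only the lower bounds use this condition. It cannot simply be dropped, since $n+1$ states hold a sufficient statistic for a coin.

Write $\bar\gamma^2=\int\gamma^2d\pi$ and $\mu_{\max}=\sup_{i,\theta}\mu_i(\theta)$. The first result gives the deficiency of natural gradient descent.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, rounded natural gradient with $3/2<\beta\le\infty$ satisfies*

$$\mathrm{def}_n=\frac{\bar\gamma^2}{d}\log n+O(\sqrt{\log n}).$$

*For the additive version, let $b(\theta)=\frac12E_\theta\Gamma_\theta(V,V)$ and $\bar b^2=\int|b|_\theta^2\,d\pi$. The same formula holds if $\bar b=0$, and otherwise $\mathrm{def}_n\sim(\bar b^2/d)\log^2n$.*

*If $1<\beta<3/2$, both versions have $\mathrm{def}_n=O(n^{3-2\beta})$.*

The transported statistic removes the logarithm. It keeps the iterate within an arbitrarily small multiple of $1/n$ of the MLE, in every $L^p$ norm.

**Theorem 4.6.** *Under Assumptions 4.1–4.3, Algorithm 1 satisfies, for every $p<\infty$,*

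$$\sup_{n\ge m}\ \sup_{\theta\in\operatorname{supp}\pi}\big(E_\theta|n(T_n-\hat\theta_n)|^p\big)^{1/p}\le C_pm^{-a},\qquad \limsup_n|\mathrm{def}_n|\le Cm^{-a}.$$

*The constants do not depend on $m$.*

The last result shows that less memory does not suffice. Its hypothesis on the risk excludes only learners with $\mathrm{def}_n\ge n$ infinitely often.

**Theorem 4.7.** *Under Assumptions 4.1–4.4, consider any online learner with memory exponent $c$ and $r(T_n)=O(1/n)$.*

1. *If $d<c<3d/2$, then $\mathrm{def}_n\ge n^{3-2c/d-o(1)}$.*
2. *If $c<(3d+q)/2$, then $\liminf_n\mathrm{def}_n/\log n\ge c_1$, where $c_1>0$ depends only on $c$, $\pi$ and the model.*
3. *For every $c$ and every integer $R\ge2$,*
$$\liminf_n\frac{d\cdot\mathrm{def}_n}{\log n}\ge(1-6R^{-1/2})\,\bar\gamma^2-2c\,\mu_{\max}\log R.$$

The proof combines two inequalities. The first shows that forgetting one unit of variance of the observed Hessian at time $j$ permanently destroys about $1/j$ units of Fisher information. The second counts the memory needed to avoid such losses, in units of $\log_2 n$ bits:

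- $d/2$ to locate the parameter;
- $d/2$ to record the newest scores precisely;
- $(d+q)/2$ to maintain the running sums of scores and curvature residuals.

Theorems 4.5 and 4.6 are proved in Appendix C, and Theorem 4.7 in Appendix D. Taking $\beta=c/d$ in the first, and small $a$ and large $m$ in the second, gives the table in Section 1.

## 5 Example: Linear Regression

Let $x=(z,y)$ with $z\sim N(0,\mathrm{Id})$ and $y\mid z\sim N(\theta^\top z,1)$. All four assumptions hold on any convex body $\Theta$. Here $I=\mathrm{Id}$, $B=0$, $\Gamma=0$ and $\kappa=\mathrm{Id}-zz^\top$. Since $\operatorname{Var}(z^\top Sz)=2|S|^2$ for symmetric $S$,

$$q=d(d+1)/2,\qquad \mu_i=2,\qquad\gamma^2=d(d+1).$$

Natural gradient descent is stochastic gradient descent with step $1/n$, and it wastes about $(d+1)\log n$ observations. The threshold for bounded deficiency is $\frac14d(d+7)\log_2n$ bits.

Part 3 of Theorem 4.7 gives

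$$\liminf_n\ \mathrm{def}_n/\log n\ge(1-6R^{-1/2})(d+1)-4(c/d)\log R.$$

If $c=o(d^2)$ and $R$ grows slowly with $d$, the right side is $(1-o(1))d$. Among learners with a subquadratic memory exponent, stochastic gradient descent therefore has the best leading constant. The limit in $n$ is taken before the limit in $d$.

## 6 Example: Location Models

For the Cauchy location family on a compact interval, $d=q=1$, $\Gamma=0$ and $\gamma^2=5/2$ (Efron, 1975). Assumption 4.2 follows from $E_\theta s(t,x)=2(\theta-t)/\{4+(\theta-t)^2\}$. Natural gradient wastes about $\frac52\log n$ observations, and the threshold is $2\log_2n$ bits.

Now let $x\sim N(f(\theta),\mathrm{Id})$, where $f$ parametrises a small patch of a smooth hypersurface in $\mathbb R^{d+1}$ whose second fundamental form is nowhere zero. Then $\mathcal N(t)$ is the line spanned by that form, which in general turns with $t$. Algorithm 1 transports a single number, and the threshold is $\frac12(3d+1)\log_2n$ bits.

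## 7 Conclusion

The dimension of the curvature space determines the memory an online learner needs to match maximum likelihood to second order. The size of the curvature determines what natural gradient descent loses without that memory.

The results concern well-specified models of fixed dimension, and Algorithm 1 must be able to evaluate $I$, $B$, $\Gamma$ and $\Pi$. We have not determined the behaviour exactly at the two thresholds, or the best coefficient of $\log n$ for each $c$ between them.

# Supplementary Material

We write $X_n=O_*(b_n)$ if $\|X_n\|_{L^p(P_\theta)}\le C_pb_n$ for every $p<\infty$, with $C_p$ independent of $\theta\in\operatorname{supp}\pi$, $n$ and $m$. An event is *negligible* if its indicator is $O_*(n^{-k})$ for every $k$. By Burkholder's inequality, martingale differences of sizes $O_*(b_j)$ sum to $O_*((\sum b_j^2)^{1/2})$. The symbol $\|\cdot\|$ denotes the $L^2$ norm under $\mathbb E$, with vectors measured in $|\cdot|_\theta$.

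Assumption 4.1 justifies differentiation under the integral and makes $I$, $B$ and $\Gamma$ of class $C^2$. Under Assumption 4.3, $\Pi$ is also $C^2$ and the $\mu_i$ are bounded away from zero. By continuity, almost every $x$ then satisfies $\kappa(t,x)\in\mathcal N(t)$ for all $t$ at once.

## A Helpful Results

Put $\Phi(t)=\mathrm{KL}(p_\theta\Vert p_t)$. Identifiability, compactness and $I\succ0$ give $\Phi(t)\ge|t-\theta|^2/C$ on $\Theta$.

**Lemma A.1.**

1. *For $k=1,2,3$, we have $\sup_{t\in\Theta}|\nabla^kL_n(t)-nE_\theta\nabla^k\ell(t,x)|=O_*(\sqrt n)$.*
2. *If $T-\theta=O_*(n^{-1/2})$, then $\nabla L_n(T)=Z_n-nI(\theta)(T-\theta)+O_*(1)$.*
3. *We have $\hat\theta_n-\theta=O_*(n^{-1/2})$, and $\nabla L_n(\hat\theta_n)=0$ outside a negligible event. Hence $nI(\theta)(\hat\theta_n-\theta)=Z_n+O_*(1)$.*

*Proof.* For $p>d$, Morrey's inequality gives $\sup_\Theta|g|^p\le C\int_\Theta(|g|^p+|\nabla g|^p)$. Apply it to the centred sum and use Burkholder's inequality at each $t$. This proves part 1, and part 2 follows by Taylor's theorem.

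By part 1, the inequality $L_n(\hat\theta_n)\ge L_n(\theta)$ implies $n\Phi(\hat\theta_n)\le O_*(\sqrt n)|\hat\theta_n-\theta|$. This gives the rate in part 3, and so the event $\hat\theta_n\in\partial\Theta$ is negligible. ∎

We use the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995). For a vector field $f(\theta,x_1,\dots,x_n,\omega)$ that is $C^1$ in $\theta$, with $f$ and $\nabla f$ square integrable,

$$\mathbb E[f^\top Z_n]=-\mathbb E[\operatorname{div}_\theta f]-\mathbb E[f^\top\nabla\log\pi]. \tag{A.1}$$

The last term is $O(\|f\|)$, because a non-negative, compactly supported $C^2$ function satisfies $|\nabla\pi|^2\le C\pi$.

**Lemma A.2.** *Let $D_n=n(T_n-\hat\theta_n)$ and $\lambda_n=\|Z_n-E_\theta[Z_n\mid W_n,\omega]\|^2$.*

1. *$|\mathrm{def}_n|\le C(\|D_n\|^2+\|D_n\|)+o(1)$.*
2. *If $D_n=O_*(\log n)$, then $d\cdot\mathrm{def}_n=\|D_n\|^2+O(\|D_n\|)+o(1)$.*
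3. *For each $\varepsilon>0$, we have $\lambda_n\le(1+\varepsilon)\,d\cdot\mathrm{def}_n+C_\varepsilon$.*

*Proof.* Let $Q=\Phi(T_n)-\Phi(\hat\theta_n)-\nabla\Phi(\hat\theta_n)^\top(T_n-\hat\theta_n)$. Then

$$d\cdot\mathrm{def}_n=2n^2\,\mathbb EQ+2\,\mathbb E[n\nabla\Phi(\hat\theta_n)^\top D_n].$$

Lemma A.1 gives $n\nabla\Phi(\hat\theta_n)=Z_n+O_*(1)$. The statistic $D_n$ does not involve $\theta$, so (A.1) shows that the last term is $O(\|D_n\|)$.

Outside a negligible event, $|\hat\theta_n-\theta|\le n^{-1/3}$ and $|Z_n|\le n^{2/3}$. There, for large $n$, $Q$ lies between two positive multiples of $|T_n-\hat\theta_n|^2$. Indeed, $\Phi$ is strongly convex on a fixed ball around $\theta$. If $T_n$ is outside that ball, then $\Phi(T_n)$ is bounded below while the other terms of $Q$ tend to zero.

On $F=\{|T_n-\theta|\le n^{-1/4}\}$ we have, more precisely, $2n^2Q=(1+O(n^{-1/4}))|D_n|_\theta^2$. Put $u=\|D_n1_F\|$ and $w=\|D_n1_{F^c}\|$. Then

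$$d\cdot\mathrm{def}_n=(1+O(n^{-1/4}))u^2+c_nw^2+O(u+w)+o(1), \tag{A.2}$$

where $c_n$ lies between two positive constants. Parts 1 and 2 follow, since $F^c$ is negligible in part 2.

For part 3, note that $nI(\theta)(T_n-\theta)1_F$ is a function of $(\theta,W_n,\omega)$. It therefore predicts $Z_n$ no better than the conditional expectation does, and

$$\sqrt{\lambda_n}\le u+C+\|Z_n1_{F^c}\|.$$

On $F^c$, outside the negligible event, $|D_n|\ge n^{3/4}/2$. The last norm is thus $o(1+w)$. Squaring and comparing with (A.2) proves part 3. ∎

Write $\mathrm{MI}$ for mutual information in nats, and $\log^+=\max(\log,0)$.

**Lemma A.3.** *If $Y\in\mathbb R^d$ has a density and $E|Y-\hat Y|^2\le\delta$, then for each $\varepsilon>0$,*

$$\mathrm{MI}(Y;\hat Y)\ge(1-\varepsilon)\tfrac d2\log^+(1/\delta)-C,$$

*where $C$ depends only on $\varepsilon$ and the law of $Y$. If $Y$ is standard Gaussian, in any dimension, then*

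$$\mathrm{MI}(Y;\hat Y)\ge\textstyle\frac12\sum_i\log^+\{1/E(Y_i-\hat Y_i)^2\}.$$

*Proof.* For a bounded density, the first bound is Shannon's lower bound (Cover and Thomas, 2006). In general, choose a level so that the event $H$ on which the density at $Y$ is below it has probability at least $1-\varepsilon$. The chain rule gives $\mathrm{MI}(Y;\hat Y)\ge P(H)\,\mathrm{MI}(Y;\hat Y\mid H)$, which reduces the claim to the bounded case.

The second bound follows from independence of the $Y_i$ and the Gaussian rate–distortion function. ∎

## B Moment Bounds for the Iterates

Appendices B and C treat both learners together. For rounded natural gradient, take $m=1$ and $K\equiv0$. Define

$$e_n=T_n-\theta,\qquad G_n=\nabla L_n(T_n),\qquad J_n=\nabla^2L_n(T_n)+nI(T_n).$$

Let $\eta_n$ be the rounding error in $T_n$. It is a martingale difference with $|\eta_n|\le Cn^{-\beta}$.

The warm-up of Algorithm 1 ensures that

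$$e_m=O_*(m^{-1/2}),\quad G_m=O_*(m^{-2}),\quad K_m=O_*(\sqrt m),\quad J_m-K_m=O_*(1). \tag{B.1}$$

To see this, note that $\max_{i\le m}M(x_i)\le m$ outside an event that is negligible in $m$. The gradient and Hessian of $\tilde L$ are then within $m^{-2}$ of those of $L_m$. The proof of Lemma A.1(3) gives the first two bounds.

Next, $J_m=O_*(\sqrt m)$ by Lemma A.1(1), so clipping is negligible. Finally, the identity $J_m=\sum_i\kappa(T_m,x_i)+B[I^{-1}G_m]$ places $J_m$ within $O(|G_m|)$ of $\mathcal N(T_m)$. This gives the other two bounds.

**Lemma B.1.** *For $n\ge m$ we have $e_n=O_*(n^{-1/2})$, and for $n>m$,*

$$\Delta_n:=T_n-T_{n-1}=v_n+\eta_n+O_*(n^{-3}). \tag{B.2}$$

*For either version of rounded natural gradient,*

$$ne_n=I(\theta)^{-1}Z_n+O_*(\log n+n^{3/2-\beta}). \tag{B.3}$$

*Proof.* We may assume $c_0\le1/8$. Clipping gives $|K_n|\le Cn^{5/8}$. Projection onto $\Theta_1$ does not increase the distance to $\theta$, so Assumption 4.2 yields

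$$|e_n|^2\le(1-2c_0/n)|e_{n-1}|^2+\xi_n/n+O_*(n^{-11/8}),$$

where the $\xi_n=O_*(1)$ are martingale differences. When this is unrolled, the $j$th term has a deterministic weight of at most $C(j/n)^{2c_0}$. Hence $e_n=O_*(n^{-c_0})$. The projection is therefore active only on a negligible event, which proves (B.2).

It follows that

$$ne_n-(n-1)e_{n-1}=e_{n-1}+nv_n+n\eta_n+O_*(n^{-2}).$$

The right side is $O_*(1)$. Its conditional mean is $O(|e_{n-1}|^2+n^{-3/8}|e_{n-1}|)+O_*(1/n)$. Summing improves any bound $e_n=O_*(n^{-\alpha})$ to the exponent $\min(\frac12,2\alpha,\alpha+\frac38)$. Finitely many repetitions reach $\frac12$.

If $K\equiv0$, subtract $V(\theta,x_n)$ from the right side. What remains has conditional mean $O_*(1/n)$ and centred part $O_*(n^{-1/2}+n^{1-\beta})$. Summing gives (B.3). ∎

**Lemma B.2.** *Suppose $|f(t,x)|\le CM(x)^k$ and $E_tf(t,x)=0$ for all $t$. Let $u_j=O_*(j^{-\alpha})$ be linear maps determined before step $j$. Then*

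$$\sum_{j=m+1}^nu_jf(T_{j-1},x_j)=O_*\Big(\big(\textstyle\sum_{j=m+1}^nj^{-2\alpha}\big)^{1/2}+\sum_{j=m+1}^nj^{-\alpha-1/2}\Big).$$

*Proof.* We have $E_\theta f(t,x)=O(|t-\theta|)$. Bound the conditional means with Lemma B.1, and the centred terms with Burkholder's inequality. ∎

## C Proofs of Theorems 4.5 and 4.6

If $1<\beta<3/2$, then (B.3) and Lemma A.1 give $D_n=O_*(n^{3/2-\beta})$. Lemma A.2(1) proves the last statement of Theorem 4.5.

From now on, $\beta\ge3/2+a$ for some $a\in(0,1/8]$. In a recursion from $n-1$ to $n$, model quantities are evaluated at $t=T_{n-1}$ and $x_n$. Put

$$A(t)=E_t\nabla^3\ell(t,x),\qquad U_n=\nabla^3L_n(T_n)-nA(T_n).$$

Lemmas A.1 and B.1 show that $J_n$ and $U_n$ are $O_*(\sqrt n)$.

### C.1 Claim: $J_n$ accumulates the curvature residuals

Differentiating $-I(t)=E_th(t,x)$ gives $\nabla I=-A-B$. By Taylor's theorem and (B.2),

$$\begin{aligned}J_n-J_{n-1}&=h+I+(U_{n-1}-nB)[\Delta_n]+O_*(1/n)\\&=\kappa+\frac1n\big\{U_{n-1}[V]-B[I^{-1}K_{n-1}V]\big\}+O_*(n^{-1/2-a}).\end{aligned}$$

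Lemma B.2, with $f=V$ and $\alpha=1/2-a$, sums the middle term to $O_*(n^a)$. Therefore

$$J_n=J_m+\sum_{j=m+1}^n\kappa(T_{j-1},x_j)+O_*(n^{1/2-a}). \tag{C.1}$$

### C.2 Claim: $J_n-K_n=O_*(n^{1/2-a})$ for Algorithm 1

Let $\hat K_n$ be the statistic after clipping, and let $\zeta_n=K_n-\hat K_n$. The $\zeta_n$ are martingale differences bounded by $\sqrt q\,n^{-a}$. Transport and clipping do not increase the norm, so

$$|K_n|^2\le|K_{n-1}|^2+2\langle K_{n-1},\kappa\rangle+|\kappa|^2+2\langle\hat K_n,\zeta_n\rangle+q.$$

Sum this using $|K_n|\le Cn^{1/2+a}$ and Lemma B.2. The result is $|K_n|^2=O_*(n^{1+a})$. Clipping therefore occurs only on a negligible event, and its effect is $O_*(n^{-3})$.

Since $K_{n-1}+\kappa\in\mathcal N(T_{n-1})$, the change made by the transport is

$$\{\Pi(T_n)-\Pi(T_{n-1})\}(K_{n-1}+\kappa)=\frac1n\nabla\Pi[V]K_{n-1}+O_*(n^{-1+2a}).$$

By Lemma B.2, these changes sum to $O_*(n^{2a})$. The rounding errors sum to $O_*(n^{1/2-a})$. Thus (C.1) also holds with $K$ in place of $J$, and (B.1) proves the claim.

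### C.3 Recursion for the full gradient

Taylor's theorem gives

$$G_n=G_{n-1}+s+(J_{n-1}-nI+h+I)\Delta_n+\tfrac12\nabla^3L_n(T_{n-1})[\Delta_n,\Delta_n]+O_*(n^{-2}).$$

Substitute (3.1) and (B.2). The score cancels, leaving

$$G_n-G_{n-1}=\frac{(J_{n-1}-K_{n-1})V}{n}+\frac{J_{n-1}I^{-1}K_{n-1}V}{n^2}+\frac fn-nI\eta_n+O_*(n^{-1-a}),$$

where

$$f=\tfrac12I\,\Gamma(V,V)+(h+I)V+\tfrac12A[V,V].$$

With subscripts denoting derivatives, differentiating $\int p_t=1$ three times gives

$$E_t[\ell_{ijk}+\ell_{ij}\ell_k+\ell_{ik}\ell_j+\ell_{jk}\ell_i+\ell_i\ell_j\ell_k]=0.$$

Contracting this identity with $\frac12(I^{-1})_{ij}$ gives exactly $E_tf=0$. Lemma B.2 and Burkholder's inequality now yield

$$G_n=G_m+\sum_{j=m+1}^n\frac{(J_{j-1}-K_{j-1})V(T_{j-1},x_j)}{j}+O_*(m^{-a}). \tag{C.2}$$

Lemma A.1 relates $G_n$ to the distance from the MLE:

$$I(\theta)D_n=-G_n+O_*(1). \tag{C.3}$$

### C.4 Proof of Theorem 4.6

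By Section C.2, Lemma B.2 applies to (C.2) with $\alpha=1/2+a$. Hence $G_n=O_*(m^{-a})$, and $D_n=O_*(1)$ by (C.3).

Expanding the gradient between $\hat\theta_n$ and $T_n$ gives

$$G_n-\nabla L_n(\hat\theta_n)=\{-I(\theta)+O_*(n^{-1/2})\}D_n.$$

It follows that $D_n=O_*(m^{-a})$. Lemma A.2(1) bounds the deficiency. ∎

### C.5 Proof of Theorem 4.5

Let $\kappa_j=\kappa(\theta,x_j)$ and $K_n^\circ=\sum_{j\le n}\kappa_j$. Under $p_t$, the residual $\kappa(t,\cdot)$ is orthogonal to constants and to the score. Expanding $p_\theta$ around $t$ therefore gives $E_\theta\kappa(t,x)=O(|t-\theta|^2)$. Hence

$$\sum_{j\le n}\{\kappa(T_{j-1},x_j)-\kappa_j\}=O_*(\log n).$$

By (C.1), $J_n=K_n^\circ+O_*(n^{1/2-a})$.

In (C.2), Lemma B.2 lets us replace $J$ by $K^\circ$ at a total cost of $O_*(1)$. By (B.2), we may replace $V/j$ by $\Delta_j$ at the same cost. Summation by parts then gives

$$G_n=K_n^\circ e_n-\sum_{j\le n}\kappa_je_{j-1}-\sum_{j\le n}\kappa_j\Delta_j+O_*(1).$$

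The first term is $O_*(1)$. So is the last sum, because $\kappa_j\Delta_j=\kappa_jV(\theta,x_j)/j+O_*(j^{-3/2})$ and $E_\theta[\kappa V]=0$. By (C.3),

$$I(\theta)D_n=\sum_{j\le n}\kappa_je_{j-1}+O_*(1).$$

This sum is a martingale of size $O_*(\sqrt{\log n})$. By (B.3), $E_\theta[e_je_j^\top]=I(\theta)^{-1}/j+O(j^{-3/2}\log j)$. The squared Fisher norm of the sum therefore has expectation $\gamma^2(\theta)\log n+O(1)$. Lemma A.2(2) gives the stated formula.

In the additive version, $f$ lacks the term $\frac12I\Gamma(V,V)$, whose mean under $p_t$ is $I(t)b(t)$. By Lemmas B.1 and B.2, the expansion of $D_n$ gains the term $b(\theta)\log n+O_*(1)$. Lemma A.2(2) completes the proof. ∎

## D Proof of Theorem 4.7

Conditioning on a state will always include conditioning on $\omega$. Define the forgotten parts of the score and the Hessian by

$$\rho_j=Z_j-E_\theta[Z_j\mid W_j],\qquad \sigma_j=\nabla^2L_j(\theta)-E_\theta[\nabla^2L_j(\theta)\mid W_j].$$

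Then $\lambda_j=\mathbb E|\rho_j|_\theta^2$, and we put $\nu_j=\mathbb E|\sigma_j|^2_\theta$.

Both sequences have orthogonal increments. For $i<j$, the difference $\rho_j-\rho_i$ is a function of $(\theta,\omega,W_i,x_{i+1},\dots,x_j)$. Given these variables, $\rho_i$ has mean zero. Thus $\lambda_j-\lambda_i=\|\rho_j-\rho_i\|^2$. The same argument applies, for each fixed $\theta$, to the forgotten part of any sum over the observations.

### D.1 Claim: forgetting the Hessian destroys information

We show that, for $0\le i<j$,

$$\lambda_j-\lambda_i\ge\frac{\nu_j-\nu_i}{j}-Cj^{-1/3}(1+\lambda_j). \tag{D.1}$$

Given the seed, $W_j$ takes finitely many values, and the set of values with positive probability does not depend on $\theta$. Direct differentiation gives

$$\nabla E_\theta[f\mid W_j]=E_\theta[\nabla f\mid W_j]+\operatorname{Cov}_\theta(f,Z_j\mid W_j).$$

Consequently,

$$\nabla\rho_j=\sigma_j-E_\theta[\rho_j\rho_j^\top\mid W_j],\qquad \nabla\sigma_j=O_*(\sqrt j)-E_\theta[\sigma_j\otimes\rho_j\mid W_j].$$

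Put $u=\rho_j-\rho_i$, $N=\sigma_j-\sigma_i$ and $\Omega=I(\theta)^{-1}$. Each of $\rho_i,\rho_j,\sigma_i,\sigma_j,Z_j$ is $O_*(\sqrt j)$. Bound the factors $\sigma$ by $j^{2/3}$ outside a negligible event, and keep the factors $\rho$ in $L^2$. This gives

$$\|\nabla N\|+\big\||N|\,|u|\big\|\le Cj^{2/3}(1+\lambda_j)^{1/2},\qquad \mathbb E\big[|N|\,|\nabla u-N|\big]\le Cj^{2/3}(1+\lambda_j).$$

Apply (A.1) to $f=\Omega N\Omega u$, and then to $f=\Omega N\Omega N\Omega Z_j$. In the second case, use $\nabla Z_j=-jI(\theta)+O_*(\sqrt j)$. We obtain

$$\begin{aligned}\mathbb E[u^\top\Omega N\Omega Z_j]&=-(\nu_j-\nu_i)+O\big(j^{2/3}(1+\lambda_j)\big),\\ \mathbb E|N\Omega Z_j|_\theta^2&=j(\nu_j-\nu_i)+O\big(j^{5/3}(1+\lambda_j)\big).\end{aligned}$$

Expanding $\mathbb E|u+N\Omega Z_j/j|_\theta^2\ge0$ proves (D.1).

### D.2 Claim: remembering the sums requires memory

For fixed $\theta$, define $Y(x)\in\mathbb R^{d+q}$ as follows. Its first $d$ coordinates are $I^{-1/2}s$. The others are the principal components of $\kappa$, scaled to unit variance. Then $Y$ has mean zero and identity covariance.

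Let $S_j=\sum_{i\le j}Y(x_i)$ and $\hat S_j=E_\theta[S_j\mid W_j]$. The fraction of coordinate $i$ forgotten by time $j$ is

$$\varphi_i=\varphi_i(\theta,j)=j^{-1}E_\theta(S_j-\hat S_j)_i^2\in[0,1].$$

For an integer $R\ge2$, put $\psi_R(\varphi)=\log^+\{1/(\sqrt\varphi+3R^{-1/2})\}$. This function is convex and non-increasing. We show that, as $j\to\infty$,

$$c\ge d-\frac d2\,\frac{\log(1+\lambda_j)}{\log j}+\frac1{\log R}\int\sum_{i=1}^{d+q}\psi_R(\varphi_i)\,d\pi-o(1). \tag{D.2}$$

Let $\tau$ range over the integers in $(j/\log j,\,j]$. The memory bound gives

$$c\log j+C\ge\mathrm{MI}(\theta;W_\tau\mid\omega)+\mathrm{MI}(x_{1:\tau};W_\tau\mid\theta,\omega). \tag{D.3}$$

The risk hypothesis implies $\mathbb E|T_\tau-\theta|^2=O(1/\tau)$. By Lemma A.3, the first term is at least $(d/2-o(1))\log j$.

For the second term, fix $\theta$ and take $k$ from Assumption 4.4. Consider the blocks of indices

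$$(\tau-k,\tau]\qquad\text{and}\qquad(\tau-Rl,\tau-l],$$

where $l$ runs over the powers of $R$ with $\log j\le l\le j/(R\log j)$. For large $j$ these blocks are disjoint. There are $(1-o(1))\log j/\log R$ of the second kind.

The chain rule and independence of the observations give

$$\mathrm{MI}_\theta(x_{1:\tau};W_\tau\mid\omega)\ge\sum_{\text{blocks }(i,i']}\mathrm{MI}_\theta\big(x_{i+1:i'};\,W_i,W_\tau,\omega\big). \tag{D.4}$$

For any lag $l'\le j/\log j$, the difference $\hat S_\tau-\hat S_{\tau-l'}$ predicts $S_\tau-S_{\tau-l'}$. By orthogonality of increments, its mean squared error is the variance forgotten between these two times. Each step belongs to at most $l'$ such intervals. The mean squared error in coordinate $i$, averaged over $\tau$, is therefore at most

$$(1+o(1))\,l'\varphi_i. \tag{D.5}$$

The bounds in Lemma A.3 are convex in the mean squared error, so they may be averaged over $\tau$.

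*The newest block.* Write $\lambda_j(\theta)=E_\theta|\rho_j|_\theta^2=j\sum_{i\le d}\varphi_i$. The whitened sum of the $k$ newest scores has a density. By (D.5), it is predicted with average squared error at most $2k\lambda_j(\theta)/j$. By Lemma A.3, this block contributes on average at least

$$\frac d2\log^+\frac{j}{1+\lambda_j(\theta)}-o(\log j).$$

*The older blocks.* By the central limit theorem and equality of second moments, $(S_{\tau-l}-S_{\tau-Rl})/\sqrt{(R-1)l}$ can be coupled to a standard Gaussian $g$ with $L^2$ error $o(1)$. The coupling uses only this block and independent randomness. Predict $g$ by

$$\hat g=(\hat S_\tau-\hat S_{\tau-Rl})/\sqrt{Rl}.$$

In coordinate $i$, the root mean squared error over the data and $\tau$ is at most

$$o(1)+\big(1-\sqrt{1-1/R}\big)+R^{-1/2}+(1+o(1))\sqrt{\varphi_i}.$$

The four terms come from the coupling, the change of normalisation, the last $l$ observations, and (D.5). For large $j$, their sum is at most $\sqrt{\varphi_i}+3R^{-1/2}$. By data processing and Lemma A.3, each older block contributes on average at least $\sum_i\psi_R(\varphi_i)$.

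Insert these contributions into (D.4), divide by $\log j$, and integrate over $\pi$. The main terms are bounded and mutual information is non-negative. The $\theta$-dependent $o(1)$ errors may therefore be taken bounded, and dominated convergence applies. Jensen's inequality replaces $\lambda_j(\theta)$ by $\lambda_j$. Together with (D.3), this proves (D.2).

Jensen's inequality also shows that, whenever $\lambda_j=o(j)$,

$$\int\sum_{i\le d}\psi_R(\varphi_i)\,d\pi\ge\frac d2\log R-d\log3-o(1). \tag{D.6}$$

### D.3 The polynomial regime

Let $d<c<3d/2$ and $0<\alpha<3-2c/d$, so that $\alpha<1$. Suppose that $\lambda_j\le j^\alpha$ infinitely often. Apply (D.2) and (D.6) along that subsequence, and then let $R\to\infty$. This gives $c\ge\frac d2(3-\alpha)>c$, a contradiction.

Thus $\lambda_n>n^\alpha$ for all large $n$, and Lemma A.2(3) proves part 1. It also proves part 2 when $q=0$, since a learner with exponent $c$ has every larger exponent.

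### D.4 The logarithmic regime

Part 3 is immediate from Lemma A.2(3) when $q=0$, so let $q\ge1$. By the same lemma, it suffices to consider those $n$ for which $\lambda_n\le\log^2n$.

Put $j_0=\lceil\exp\sqrt{\log n}\rceil$. Since $\lambda_j\le\lambda_n$, we have $\log(1+\lambda_j)=o(\log j)$ uniformly for $j_0\le j\le n$. All estimates below are uniform over this range.

By (2.1), $\sigma_j$ equals the forgotten part of $\sum_{i\le j}\kappa(\theta,x_i)$ plus $B[I^{-1}\rho_j]$. Hence

$$\frac{\nu_j}{j}=\int\sum_{i=1}^q\mu_i\varphi_{d+i}\,d\pi+o(1). \tag{D.7}$$

We bound this quantity in two ways.

First, let $\bar\varphi$ be the average of $\varphi_{d+i}$ over $i\le q$ and $\theta\sim\pi$. Equations (D.2) and (D.6), with convexity, give

$$q\,\psi_R(\bar\varphi)\le(c-3d/2)\log R+d\log3+o(1).$$

It follows that

$$\sqrt{\bar\varphi}\ge3^{-d/q}R^{-(c-3d/2)/q}-3R^{-1/2}-o(1).$$

If $c<(3d+q)/2$, then $(c-3d/2)/q<1/2$. The right side is then bounded away from zero for a large fixed $R$. Since the $\mu_i$ are bounded below, (D.7) gives

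$$\nu_j/j\ge c_2-o(1), \tag{D.8}$$

where $c_2>0$ does not depend on the learner.

Second, for any $c$, equation (D.2) implies $\int\sum_i\psi_R(\varphi_i)\,d\pi\le c\log R+o(1)$. We also have

$$1-\varphi\le2(1-\sqrt\varphi)\le6R^{-1/2}+2\psi_R(\varphi).$$

Combining these with (D.7) yields

$$\nu_j/j\ge(1-6R^{-1/2})\bar\gamma^2-2c\,\mu_{\max}\log R-o(1). \tag{D.9}$$

It remains to add up the losses over time. Fix $\varepsilon>0$, and set $t_0=0$, $t_1=j_0$ and $t_{k+1}=\lceil(1+\varepsilon)t_k\rceil$ for $k\ge1$. Let $k_n$ be the last index with $t_{k_n}\le n$, so that $k_n\sim\log n/\log(1+\varepsilon)$.

Sum (D.1) over consecutive pairs of these times. The errors total $O(j_0^{-1/3}\log^2n)=o(1)$. Summation by parts gives

$$\lambda_n\ge\sum_{k=1}^{k_n-1}\frac{\nu_{t_k}}{t_k}\Big(1-\frac{t_k}{t_{k+1}}\Big)-o(1)\ge\frac{(k_n-1)\,\varepsilon}{1+\varepsilon}\min_{j_0\le j\le n}\frac{\nu_j}{j}-o(1).$$

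Divide by $\log n$, apply Lemma A.2(3), and let $n\to\infty$ and then $\varepsilon\to0$. Inserting (D.8) proves part 2 with $c_1=c_2/d$, and inserting (D.9) proves part 3. ∎
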